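# A Polylogarithmic Competitive Ratio without Sampling for Decomposable Combinatorial Task Systems under the Uniform Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metrical task system problem under the uniform metric when the $n$ states form a set $C\subseteq\{0,1\}^d$, the losses are linear, and the adversary is oblivious. The Weighted Marking algorithm of Nakazono, Moridomi, Hatano and Takimoto is $O(\log n)$-competitive, but it has to sample from $C$. They asked whether Follow the Perturbed Leader (FPL), which only optimizes over $C$, can be used instead. We show that it can, up to a factor polylogarithmic in $d$, when $C$ has an approximate integer decomposition property and can be optimized over with signed weights. With a correlated Gaussian perturbation, FPL runs in polynomial time and is $O(\log n\log^3 d)$-competitive on every totally unimodular system, and on matroid bases, arborescences and stable matchings. A second variant is $O(\log^2 n\log^5 d)$-competitive whenever the convex hull of $C$ is the intersection of the unit cube with an affine subspace. Finally, if all states have the same number of ones, then every algorithm has competitive ratio $\Omega(\log n/\log d)$.

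## 1 Introduction

In a metrical task system (MTS), a player occupies one of $n$ states of a metric space. In each round an adversary announces a cost for every state. The player then picks a state, and pays its cost plus the distance travelled. The competitive ratio compares the player's total payment with that of the best sequence of states chosen in hindsight.

For an explicit list of states under the uniform metric, the problem is well understood. The Marking algorithm is $O(\log n)$-competitive, and no randomized algorithm does asymptotically better [4].

Nakazono et al. [15] considered the combinatorial case, where the states form an implicitly given set $C\subseteq\{0,1\}^d$ and $n$ may be exponential in $d$. Their Weighted Marking algorithm keeps the ratio $O(\log n)$, provided that one can sample from exponential weights on $C$. This asks for much more than optimization. For example, optimizing over order ideals or stable matchings is easy, whereas approximately counting them is as hard as approximately counting independent sets in bipartite graphs [5, 8]. We know of no polynomial-time sampler for these sets. Nakazono et al. therefore asked whether FPL [14] can remove the need for sampling. They also asked for lower bounds for combinatorial classes.

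In this paper we prove three results.

1. Suppose that every point of the convex hull of $C$ is within sup-norm distance $\beta/j$ of an average of $j$ states, for every $j$. Then FPL with a suitable Gaussian perturbation is $O(\beta\log n\log^3 d)$-competitive (Theorem 1). Every totally unimodular system has $\beta=1$.
2. Suppose that $C$ is the vertex set of a polytope $\{x\in[0,1]^d: Mx=b\}$, where $M$ is arbitrary. Then FPL with a sparse perturbation is $O(\log^2 n\log^5 d)$-competitive (Theorem 8).
3. Suppose that every state has $k$ ones. Then every algorithm has ratio $\Omega(\log n/\log d)$, and ratio $\Omega(\log n)$ if $\log n=\Omega(k\log d)$ (Theorem 11).

Both algorithms run in polynomial time, the second in expectation. They access $C$ only through linear optimization with signed weights. By the first and third results, FPL is within a factor $O(\log^4 d)$ of the best online algorithm on each totally unimodular system whose solutions have equal size.

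The main idea is that integer decomposition gives the convex hull of $C$ a small cover. A small cover in turn yields a Gaussian perturbation that is unpredictable in each coordinate but nearly cancels on every state.

### 1.1 Related Work

FPL is usually analyzed for regret [14]. Devroye et al. bound its number of switches under Gaussian perturbations [7]. Neu and Bartók relate its stability under exponential perturbations to the leader's own loss [17], an idea used in Lemma 3. Syrgkanis et al. obtain regret bounds that are logarithmic in $n$ but polynomial in the dimension [22].

For unstructured classes, optimization is known to be weak. Hazan and Koren prove this for regret [13]. Wu shows that polynomially many optimization calls cannot recover the logarithmic mistake bound of the Halving algorithm [23]. We are not aware of an earlier polynomial-time algorithm with a competitive ratio polylogarithmic in $n$ and $d$ for all totally unimodular systems.

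Our covariance comes from a convex program of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [6], who use it to approximate hereditary discrepancy. The convexity in Lemma 4 is their observation, and Lemma 6 adapts their duality argument to covering numbers. Correlated Gaussian noise also appears in differential privacy [18].

Covering a polytope by averages of its vertices is Maurey's method [19]. Lemma 9 is related to the vertex-counting bounds of [10, 1], and Lemma 10 to the smoothed analysis of Pareto optima [3]. Theorem 11 is a competitive counterpart of the near-optimality of Hedge on combinatorial sets [9].

## 2 Preliminaries

Let $C\subseteq\{0,1\}^d$, $n=|C|\ge2$, $d\ge2$ and $P=\operatorname{conv}C$. The uniform metric $\delta(c,c')$ equals $1$ if $c\ne c'$ and $0$ otherwise. We write $H_d$ for the $d$-th harmonic number.

The adversary fixes a sequence $\sigma=(\ell_1,\dots,\ell_T)$ of vectors in $[0,1]^d$ in advance. Play starts from a given state $c_0$. In round $t$,

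1. the algorithm sees $\ell_t$,
2. it selects $c_t\in C$, and
3. it pays the processing cost $c_t\cdot\ell_t$ and the moving cost $\delta(c_t,c_{t-1})$.

Let $\mathrm{OPT}(\sigma)$ be the least total cost of a sequence of states starting from $c_0$. An algorithm is $R$-competitive if its expected total cost is at most $R\cdot\mathrm{OPT}(\sigma)$ for all $\sigma$.

Our algorithms use one oracle.

> **LIN($C$)**
> Input: $v\in\mathbb R^d$.
> Output: a state $c\in C$ minimizing $c\cdot v$.

The optimization oracle of [15] is the decision version for nonnegative weights. If all states have equal size, the two oracles are polynomially equivalent on rational inputs, since a constant can be added to all weights. In general LIN($C$) is stronger. For instance, it is efficient for $s$-$t$ paths in acyclic graphs but NP-hard in general graphs. We count arithmetic operations and assume exact Gaussian and exponential samples.

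We use Pisier's inequality [20, Chapter 2] in the following form. There is $\gamma=O(\log d)$ such that, for every norm on $\mathbb R^d$, every bounded measurable $\phi:\mathbb R^d\to\mathbb R^d$, and $z\sim\mathcal N(0,I)$,

$$\mathbb E\|Jz\|^2\le\gamma^2\,\mathbb E\|\phi(z)\|^2,\qquad\text{where } J=\mathbb E[\phi(z)z^\top].\tag{1}$$

## 3 The FPL algorithm

Given a perturbation $g\in\mathbb R^d$, the *leader* at $L\in\mathbb R^d$ is the state minimizing $c\cdot(L-g)$. Algorithm 1 follows the leader and restarts by the rule of the Marking algorithm.

> **Algorithm 1: FPL with restarts**
>
> Stay at $c_0$ while its total loss, including the current round, is less than $1$. Then set $L=0$. In each remaining round $t$:
>
> 1. Set $L=L+\ell_t$.
> 2. If $\min_c c\cdot L<1$, output the leader at $L$.
> 3. Otherwise output a state minimizing $c\cdot\ell_t$, and reset $L=0$.

We call a round *ordinary* if Line 2 applies and *closing* if Line 3 applies. A *phase* consists of a maximal, possibly empty, run of ordinary rounds and the closing round that follows it. The last phase may lack a closing round. The phases depend only on $\sigma$ and $c_0$.

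The usual choice of $g$ has i.i.d. coordinates with a continuous distribution. This choice fails on a very simple totally unimodular system. Let $d=2m$, and take the states

$$c^{(j)}=(1^j0^{m-j},\,0^j1^{m-j}),\qquad j=0,\dots,m.$$

The adversary accumulates a very large loss on coordinates $m+1,m+2,\dots,2m$ in turn. This rules out $c^{(0)},c^{(1)},\dots$ in order, while $c^{(m)}$ suffers no loss. Thus $\mathrm{OPT}\le1$.

The values $g\cdot c^{(j)}$ form a symmetric random walk. By Sparre Andersen's theorem, $c^{(m-r)}$ beats all later states with probability $\binom{2r}{r}4^{-r}$. Summing over $r$, FPL moves $\Omega(\sqrt d)$ times in expectation, although $n=m+1$.

## 4 The Correlated FPL algorithm

In the example, the perturbation accumulates along each state. We use correlations to make it cancel. Let $h(v)=\max_{c\in C}c\cdot v$. For a positive definite matrix $A$, define

$$w(A)=\mathbb E\,h(g),\qquad g\sim\mathcal N(0,A^{-1}).$$

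Note that $w(A)\ge0$. Let

$$\mathcal D=\{A:\ A\succeq I/2,\ A_{ii}\le1\text{ for all }i\},\qquad \omega=\min_{A\in\mathcal D}w(A).$$

The conditional variance of $g_i$ given the other coordinates is $1/A_{ii}$. For $A\in\mathcal D$, it is therefore at least $1$.

> **Algorithm 2: Correlated FPL**
>
> 1. Compute a random $A\in\mathcal D$ with $\mathbb E\,w(A)\le\omega+1$, as in Lemma 7.
> 2. Draw $g\sim\mathcal N(0,A^{-1})$ once.
> 3. Run Algorithm 1 with $g$.

The following property makes $\omega$ small.

**Assumption 1.** *There is $\beta\ge1$ such that, for every $x\in P$ and every integer $j\ge1$, some states $c^1,\dots,c^j\in C$ satisfy*

$$\|jx-(c^1+\dots+c^j)\|_\infty\le\beta.$$

The appendix verifies it with $\beta=1$ for totally unimodular systems, matroid bases and arborescences, and with $\beta=2$ for stable matchings. The algorithm needs neither $\beta$ nor $n$, and it never computes a decomposition.

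**Theorem 1.** *For every $C$, Correlated FPL is $O((1+\omega)\sqrt{\log d})$-competitive. Under Assumption 1, its competitive ratio is*

$$O(\beta\log n\log^3 d).$$

*Its preprocessing takes time and oracle calls polynomial in $d$. Each round then takes $O(d)$ time and at most two calls to* LIN($C$).

We first reduce the theorem to a bound for one phase.

**Lemma 2.** *Suppose that the ordinary rounds of each phase have expected cost at most $Z$, not counting the move into the first of them. Then Algorithm 1 is $(2Z+6)$-competitive. This remains true if Line 2 chooses its output by another rule.*

*Proof.* If the initial waiting period never ends, staying at $c_0$ costs less than $1$ and is optimal. Otherwise $\mathrm{OPT}\ge1$.

In each completed phase, the offline solution either moves or pays a processing cost of at least $1$. So there are at most $\mathrm{OPT}+1\le2\,\mathrm{OPT}$ phases. Apart from the processing cost of its closing round, each phase costs at most $Z+2$ in expectation.

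Closing rounds have the least possible processing cost, so these costs sum to at most $\mathrm{OPT}$. The waiting period costs less than $1\le\mathrm{OPT}$. □

The next lemma bounds both kinds of cost in terms of $w(A)$.

**Lemma 3.** *Let $A\in\mathcal D$ and $g\sim\mathcal N(0,A^{-1})$. Fix nonnegative vectors $\ell_1,\dots,\ell_T$, and put $L_t=\sum_{s\le t}\ell_s$ and $L^*=\min_c c\cdot L_T$. Let $b^t$ be the leader at $L_t$. Then*

$$\mathbb E\sum_{t=1}^T b^t\cdot\ell_t\le L^*+w(A),$$

$$\mathbb E\sum_{t=1}^T\delta(b^t,b^{t-1})\le1+(1+L^*+w(A))\Big(1+\sqrt{10\ln(1+L^*+2d)}\Big).$$

*Proof.* At any fixed $L$, the leader is almost surely unique. Let $c^*$ attain $L^*$, and define

$$m(L)=\min_c c\cdot(L-g),\qquad Y=1+L^*+h(g)-c^*\cdot g.$$

Then $Y\ge1$, $\mathbb EY=1+L^*+w(A)$, and

$$m(L_T)-m(0)\le Y-1.\tag{2}$$

Since $m(L_t)\ge m(L_{t-1})+b^t\cdot\ell_t$, the first claim follows.

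For the second claim, pass from each $L_{t-1}$ to $L_t$ by raising one coordinate at a time. It suffices to count the segments of this path whose endpoints have different leaders.

Consider a segment on which coordinate $i$ runs through an interval $I$. Let $b(\lambda)$ be the leader when this coordinate equals $\lambda$. If all states agree in coordinate $i$, the leader does not change. Otherwise, condition on all coordinates of $g$ except $g_i$. This fixes the best state with $c_i=1$ and the best state with $c_i=0$. The former leads exactly when $g_i-\theta>\lambda$, for a threshold $\theta$ fixed by the conditioning. So the leader changes exactly when $g_i-\theta\in I$.

Let $\varphi$ and $\overline\Phi$ be the standard normal density and upper tail. Define $u$ so that $\overline\Phi(u)$ is the conditional probability that $b_i(\lambda)=1$. The conditional variance of $g_i$ is at least $1$, so the conditional density of $g_i-\theta$ at $\lambda$ is at most $\varphi(u)$.

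The Mills ratio bound $\varphi(u)\le(1+\max\{u,0\})\overline\Phi(u)$ gives

$$\varphi(u)\le(1+R)\overline\Phi(u)+\varphi(R)\qquad\text{for every }R\ge0.$$

Put $\psi(y)=1+\sqrt{2\ln(dy^2)}$ and take $R=\psi(1+\lambda)-1$. The probability of a change on the segment is then at most

$$\mathbb E\int_I b_i(\lambda)\,\psi(1+\lambda)\,d\lambda+\frac1d\int_I\frac{d\lambda}{(1+\lambda)^2}.\tag{3}$$

For each coordinate the intervals do not overlap. Hence the second terms of (3) sum to at most $1$.

To bound the first terms, suppose that the leader $b$ at a point $L$ of the segment has $b_i=1$. Then

$$\lambda\le b\cdot L\le c^*\cdot L+(b-c^*)\cdot g\le Y-1.$$

Moreover, $b_i(\lambda)$ is the derivative of $m$ along the segment. By (2), the first terms of (3) sum to at most $\mathbb E[Y\psi(Y)]$.

The function $\psi$ is concave and increasing on $[1,\infty)$. Jensen's inequality, under the measure with density $Y/\mathbb EY$, gives

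$$\mathbb E[Y\psi(Y)]\le\mathbb EY\cdot\psi(\mathbb EY^2/\mathbb EY)\le\mathbb EY\cdot\psi(\mathbb EY^2).$$

Finally, $Y\le1+L^*+\|g\|_1$ and $A^{-1}\preceq2I$. Thus $\mathbb EY^2\le(1+L^*+2d)^2$, which proves the claim. □

It remains to bound $\omega$. We begin with two properties of $w$.

**Lemma 4.** *The function $w$ is convex on positive definite matrices. If $A_0\succeq A_1$, then $w(A_0)\le w(A_1)$.*

*Proof.* Choose an invertible $V$ with $V^\top A_0V=\operatorname{diag}(a)$ and $V^\top A_1V=\operatorname{diag}(a')$. Let $F(s)=\mathbb E\,h(V\operatorname{diag}(s)z)$, where $z\sim\mathcal N(0,I)$. This function is convex and even in each coordinate, so it is nondecreasing in each $s_i\ge0$. We have

$$w((1-t)A_0+tA_1)=F(s(t)),\qquad s_i(t)=((1-t)a_i+ta_i')^{-1/2}.$$

Each $s_i$ is convex in $t$, which proves convexity. If $A_0\succeq A_1$, then $s(0)\le s(1)$, which proves monotonicity. □

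Assumption 1 enters only through the following lemma. Rounding by independent samples has error of order $1/\sqrt j$. Integer decomposition improves this to $1/j$, which is the rate that Lemma 6 needs.

**Lemma 5.** *Under Assumption 1, let $\rho=2\beta\log_2n$. For every integer $r\ge1$, the polytope $P$ is covered by at most $2^r$ sup-norm balls of radius $\rho/r$.*

*Proof.* If $r<\log_2n$, one ball of radius $1/2$ suffices. Otherwise let $j=\lfloor r/\log_2n\rfloor\ge r/(2\log_2n)$. There are at most $n^j\le2^r$ averages of $j$ states, and every point of $P$ is within $\beta/j\le\rho/r$ of one of them. □

**Lemma 6.** *Suppose that, for $r=1,\dots,d$, the polytope $P$ is covered by $2^r$ sup-norm balls of radius $\rho/r$. Then $\omega=O((1+\rho)\log^{5/2}d)$.*

*Proof.* Let $K=P+[-1/d,1/d]^d$. For $r\le d$, this body is covered by $2^r$ sup-norm balls of radius $(1+\rho)/r$.

*An optimal perturbation.* With $z\sim\mathcal N(0,I)$, minimize

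$$f(V)=\mathbb E\max_{y\in K}y\cdot Vz$$

over invertible matrices $V$ such that $\|V^{-1}e_i\|_2\le1$ for all $i$. The feasible set is closed, and $f(V)\ge\mathbb E\|Vz\|_1/d$. So a minimizer exists. Fix one, and write $f=f(V)$ and $u_i=V^{-1}e_i$. Let $y=y(z)\in K$ be the almost surely unique maximizer of $y\cdot Vz$.

Replace $V$ by $V(I+\varepsilon X)$, where $X$ is any matrix. At $\varepsilon=0$, the objective has derivative $\mathbb E[y^\top VXz]$ by dominated convergence, and $\frac12\|u_i\|_2^2$ has derivative $-u_i^\top Xu_i$. The direction $X=I$ strictly decreases every constraint function, so the Karush–Kuhn–Tucker conditions hold. They give multipliers $\nu_i\ge0$, nonzero only if $\|u_i\|_2=1$, such that

$$V^\top\mathbb E[yz^\top]=\sum_i\nu_iu_iu_i^\top=:Q.\tag{4}$$

Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $Q$. Taking traces in (4) gives

$$f=\sum_i\nu_i=\sum_r\mu_r.\tag{5}$$

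Put $G=Q^{1/2}V^\top$. Since $u_i\cdot V^\top x=x_i$, every $x\in\mathbb R^d$ satisfies

$$\|Gx\|_2^2=\sum_i\nu_ix_i^2\le f\,\|x\|_\infty^2.\tag{6}$$

*Bounding the eigenvalues.* Fix $y_0\in K$. Apply (1) to $\phi(z)=y(z)-y_0$, in the norm whose unit ball is $K-K$. Here $\|\phi\|\le1$ and $J=\mathbb E[yz^\top]$. By Markov's inequality, $Jz\in2\gamma(K-K)$ with probability at least $3/4$.

By (4), $GJ=Q^{3/2}$. Fix $r$ with $\mu_r>0$. The cover of $K$ and (6) show that, with probability at least $3/4$, the vector $Q^{3/2}z$ lies in a fixed union of $4^r$ Euclidean balls of radius

$$R=4\gamma(1+\rho)\sqrt f/r.$$

Project onto the top $r$ eigenvectors of $Q$. The projected Gaussian has density at most $(2\pi\mu_r^3)^{-r/2}$. Each projected ball has volume at most $(2\pi eR^2/r)^{r/2}$. Hence

$$\frac34\le\left(\frac{16eR^2}{r\mu_r^3}\right)^{r/2}.$$

Since $(3/4)^{2/r}\ge9/16$, this yields

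$$\mu_r\le\frac1r\,\big(36\gamma(1+\rho)\big)^{2/3}f^{1/3}.$$

Summing over $r$ and using (5), we obtain $f\le36\gamma(1+\rho)H_d^{3/2}$.

*Passing to $\mathcal D$.* The matrix $A_0=(VV^\top)^{-1}$ has diagonal entries $\|u_i\|_2^2\le1$, and $w(A_0)\le f$. So $A=(A_0+I)/2$ belongs to $\mathcal D$. By Lemma 4,

$$\omega\le w(A)\le w(A_0/2)=\sqrt2\,w(A_0)\le\sqrt2 f.\qquad□$$

*Proof of Theorem 1.* Apply Lemma 3 to the ordinary rounds of a phase, where $L^*<1$, and average over $A$. This shows that Lemma 2 holds with $Z=O((1+\omega)\sqrt{\log d})$. Under Assumption 1, Lemmas 5 and 6 give $\omega=O(\beta\log n\log^{5/2}d)$. The time per round is clear from Algorithm 1, and the next lemma handles the preprocessing. □

**Lemma 7.** *Line 1 of Algorithm 2 can be carried out in polynomial time with $O(d^6)$ oracle calls.*

*Proof.* Differentiating the Gaussian density gives

$$\nabla w(A)=\tfrac12\,\mathbb E\big[h(g)(A^{-1}-gg^\top)\big].$$

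Thus one oracle call yields an unbiased estimate of the gradient. On $\mathcal D$, its expected squared Frobenius norm is $O(d^4)$, because $|h(g)|\le\sqrt d\,\|g\|_2$ and $A^{-1}\preceq2I$.

The set $\mathcal D$ is convex with diameter at most $2d$, and $w$ is convex. So the average of $m$ steps of projected stochastic gradient descent has expected error $O(d^3/\sqrt m)$ [16]. Each projection is a semidefinite program, which can be solved to the required inverse-polynomial accuracy in polynomial time. □

*Remark.* The same perturbation gives a regret bound. Suppose that $c\cdot\ell_t\le1$ for all $c$ and $t$, and that the player must move before seeing $\ell_t$. Play the leader at $\eta L_{t-1}$, where $\eta=\sqrt{(1+w(A))/T}$ and $T\ge1+w(A)$. Apply Lemma 3 to the losses $\eta\ell_t$, and use $b^{t-1}\cdot\ell_t\le b^t\cdot\ell_t+\delta(b^t,b^{t-1})$. The expected regret plus number of moves is $O(\sqrt{(1+w(A))T\log(dT)})$. For constant $\beta$, this matches the $O(\sqrt{T\log n})$ regret of Hedge up to a factor polylogarithmic in $dT$.

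## 5 The Sparse FPL algorithm

We now replace integer decomposition by the integrality of a single linear program.

**Theorem 8.** *Suppose that $P=\{x\in[0,1]^d:Mx=b\}$ for some $M$ and $b$. Then Algorithm 3 below is $O(\log^2n\log^5d)$-competitive. Its preprocessing and each round take expected time and oracle calls polynomial in $d$.*

The algorithm works in random coordinates in which each state is likely to be sparse. Let $U$ be the linear space parallel to the affine hull of $C$. A *frame* is a pair $(B,s)$, where the coordinates in $B\subseteq\{1,\dots,d\}$ form a basis of the linear functionals on $U$, and $s\in\{0,1\}^B$. The *code* of a state is

$$S(c)=\{i\in B:c_i\ne s_i\}.$$

Distinct states have distinct codes.

**Lemma 9.** *Under the hypothesis of Theorem 8, one can compute in oracle-polynomial time a distribution on frames and a number $\kappa\ge1$ such that $\kappa=O(\log n\log^2d)$ and $\mathbb E|S(c)|\le\kappa$ for every $c\in C$.*

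*Proof.* By the minimax theorem, existence follows if each $x\in P$ has a frame with $\sum_{i\in B}|x_i-s_i|=O(\log n\log^2d)$.

Round each $x_i$ to a nearest $s_i\in\{0,1\}$, and put $m_i=|x_i-s_i|$. Choose $B$ greedily in increasing order of $m_i$. For $t>0$, let

$$U_t=\{v\in U:v_i=0\text{ whenever }m_i\le t\}.$$

Exactly $\dim U_t$ elements of $B$ have $m_i>t$. Therefore

$$\sum_{i\in B}m_i=\int_0^{1/2}\dim U_t\,dt.\tag{7}$$

Fix $t$ with $U_t\ne\{0\}$. The seminorm $\|v\|=\max_{i:m_i>t}|v_i|/m_i$ is a norm on $U_t$. If $v\in U_t$ and $\|v\|\le1$, then $x+v$ lies in the cube and satisfies the equations. Hence $x+v\in P$.

Draw $j=\lceil67\ln(4d)/t\rceil$ independent states with mean $x+v$. Coordinate $i$ of each has variance at most $2m_i$. By Bernstein's inequality, if $m_i>t$, then coordinate $i$ of their average has error greater than $m_i/4$ with probability at most $2e^{-jt/67}\le1/(2d)$. So some average of $j$ states is within $1/4$ of $x+v$ in the seminorm.

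By a volume comparison, the unit ball of $U_t$ contains $2^{\dim U_t}$ points at pairwise distances greater than $1/2$. Their approximating averages are distinct. Thus $2^{\dim U_t}\le n^j$, and

$$\dim U_t\le\min\{d,\ O(\log n\log d/t)\}.$$

Substituting this into (7) gives the required bound.

Frames are the bases of a linear matroid on the $2d$ pairs $(i,s_i)$. An optimal distribution is found by minimizing $\max_c\mathbb E|S(c)|$ over its base polytope, and writing the optimum as a convex combination of bases. Both steps take polynomial time by the ellipsoid method, using the greedy algorithm and LIN($C$) [11]. Let $\kappa$ be the larger of $1$ and the optimal value. □

> **Algorithm 3: Sparse FPL**
>
> Run Algorithm 1, but handle the ordinary rounds of each phase as follows. Let $\tau=2\ln d$. During round $t$, let $L$ grow continuously with velocity $\ell_t$ for one unit of time.
>
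> 1. Start a *trial*. Draw a frame from Lemma 9 and independent mean-one exponentials $\xi_i,\theta_i$ for $i=1,\dots,d$.
> 2. Give each state the weight $W(c)=\sum_{i\in S(c)}(2\tau-\xi_i)$. Call $c$ *alive* if $L_i<\theta_i$ whenever $c_i=1$.
> 3. Hold the alive state of least weight. As soon as no alive state has weight at most $8\kappa\tau$, the trial *expires*. Start a new trial without resetting $L$.
> 4. In round $t$, output the state of least loss $c\cdot\ell_t$ among those held during that round.

The weight is affine in $c$. So the held state is found by one oracle call, with a large penalty on the coordinates that have $L_i\ge\theta_i$. Each trial needs at most $d+1$ calls.

**Lemma 10.** *Run one trial from the beginning of a phase, and let $N$ be the number of times its held state dies. Then $\mathbb EN=O(\kappa^2\log d)$.*

*Proof.* Condition on the frame and on $\theta$. The families of alive states now form a fixed decreasing chain. Let $D(c)$ be the smallest of them that contains $c$.

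The event that some $\xi_i>\tau$ has probability at most $1/d$. Since $N\le d$, it contributes at most $1$ to $\mathbb EN$.

Let $F_c$ be the event that all $\xi_i\le\tau$, that $W(c)\le8\kappa\tau$, and that $c$ has least weight in $D(c)$. Then

$$\mathbb EN\le1+\sum_c\Pr[F_c].$$

The event $F_c$ is empty unless $|S(c)|\le8\kappa$. Put $\varepsilon=1/(8\kappa)$. Let $F'_c$ be the image of $F_c$ under adding $\varepsilon$ to $\xi_i$ for all $i\in S(c)$. The exponential density gives

$$\Pr[F'_c]=e^{-\varepsilon|S(c)|}\Pr[F_c]\ge\Pr[F_c]/e.$$

On $F'_c$ we have $0\le W(c)\le8\kappa\tau$. Also, every other $c'\in D(c)$ satisfies $W(c')\ge W(c)+\varepsilon$. Indeed, if $S(c)\not\subseteq S(c')$, the shift creates this gap. Otherwise $S(c')$ strictly contains $S(c)$, and each additional element has weight at least $\tau\ge\varepsilon$.

For any two states, $c'\in D(c)$ or $c\in D(c')$. So the states for which $F'_c$ holds have weights at least $\varepsilon$ apart. There are at most $64\kappa^2\tau+1$ of them, and hence

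$$\mathbb EN\le1+e(64\kappa^2\tau+1).\qquad□$$

*Proof of Theorem 8.* Consider a trial run from the beginning of a phase. It holds at most $N+1$ states. By memorylessness, the held state $c$ dies at rate $c\cdot\ell_t$, which is also the rate at which it incurs processing cost. So the expected continuous-time cost of the trial is at most $2\mathbb EN+1$.

Some fixed state $c^*$ has loss less than $1$ over the ordinary rounds of the phase. It stays alive with probability at least $1/e$. Independently, $|S(c^*)|\le4\kappa$ with probability at least $3/4$. If both events occur, the trial never expires. Hence a phase uses at most four trials in expectation.

A trial started late costs no more than it would if run from the beginning. Whether it is used depends only on earlier trials. So the expected continuous-time cost of the phase is at most $4(2\mathbb EN+1)$.

Line 4 does not increase this cost. Its outputs form a subsequence of the held states, and each has loss at most the average for its round. Lemmas 2, 9 and 10 complete the proof. □

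## 6 A lower bound

The following bound holds for each individual set $C$, with no restriction on the algorithm's computation.

**Theorem 11.** *Suppose that every state has exactly $k$ ones. Then every randomized online algorithm has competitive ratio at least*

$$\frac{\ln n}{2\ln(2kH_d/\ln n)}=\Omega\!\left(\frac{\log n}{\log d}\right),$$

*even if an additive constant is allowed.*

*Proof.* Identify states with $k$-sets. The adversary draws $z\in C$ uniformly and lists the elements outside $z$ in a uniformly random order $i_1,\dots,i_{d-k}$. Block $s$ consists of $d$ rounds whose loss vector is the indicator of $\{i_1,\dots,i_s\}$. Moving to $z$ at once costs at most $1$.

Fix the algorithm's random choices. Let $v_0=c_0$, and let $v_s$ be the last state output in block $s$ that avoids $i_1,\dots,i_s$. If the algorithm outputs none, take the lexicographically first such state of $C$. Thus $v_s$ is determined by $i_1,\dots,i_s$.

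Let $N$ count the indices $s$ with $i_s\in v_{s-1}$. The algorithm pays at least $N$. Indeed, if it outputs no avoiding state in some block, it pays at least $d$. Otherwise each counted index has $v_s\ne v_{s-1}$ and accounts for a separate move.

Every possible list has probability $1/(n(d-k)!)$. Given its first $s-1$ entries, at most $k$ choices of $i_s$ lie in $v_{s-1}$, and at most $d-k-s+1$ lie outside it. So for every $u>0$,

$$\mathbb E\,u^N\le\frac1{n(d-k)!}\prod_{r=1}^{d-k}(r+uk)\le\frac{e^{ukH_d}}n.$$

Taking $u=1$ shows that $\ln n\le kH_d$. Now take $u=\ln n/(2kH_d)\le1/2$. Jensen's inequality gives $u^{\mathbb EN}\le n^{-1/2}$, that is,

$$\mathbb EN\ge\frac{\ln n}{2\ln(1/u)}.$$

Averaging over the algorithm's random choices proves the bound. Repeating the construction independently absorbs any additive constant. □

In particular, Weighted Marking is optimal within a factor $O(\log d)$ on every such set. It is optimal within a constant factor when $\log n=\Omega(k\log d)$, as for permutation matrices and spanning trees of complete graphs.

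## 7 Conclusion and future work

Under approximate integer decomposition with constant $\beta$, linear optimization with signed weights achieves the guarantee of Weighted Marking up to a factor $O(\log^3d)$. For integral affine sections of the cube, it achieves a ratio polylogarithmic in $n$ and $d$. For states of equal size, $\log n$ is the optimal ratio up to a factor $O(\log d)$.

Three questions remain. First, can the factor $\log^3d$ be removed for totally unimodular systems? Second, can $\log^2n$ be replaced by $\log n$ in Theorem 8? Finally, does a polylogarithmic ratio remain achievable in polynomial time for every 0/1 polytope given by polynomially many inequalities, with no bound on their slacks?

## A On Assumption 1

Assumption 1 holds with $\beta=1$ if the following two conditions hold for every $j\ge1$.

1. Every nonempty intersection of $jP$ with a box having integer bounds contains an integer point.
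2. Every integer point of $jP$ is a sum of $j$ states.

Indeed, apply the first condition to the box $\lfloor jx\rfloor\le y\le\lceil jx\rceil$, and decompose the resulting point by the second. For each class below, LIN($C$) has a polynomial-time algorithm [21, 12].

**Totally unimodular systems.** Let $C=\{c\in\{0,1\}^d:Mc\le b\}$, where $M$ is totally unimodular and $b$ is integral. The first condition is the Hoffman–Kruskal theorem, and the second is the theorem of Baum and Trotter [2]. This class includes paths in acyclic graphs, unit-capacity flows, bipartite perfect matchings and order ideals.

**Matroid bases and arborescences.** The first condition follows from the integrality of polymatroid intersection. The second follows from the matroid partition theorem for bases, and from Edmonds' disjoint arborescences theorem for arborescences with a fixed root [21].

**Stable matchings.** In the stable marriage problem with strict preferences, stable matchings correspond to order ideals of the rotation poset [12]. A stable pair is present exactly when the rotation creating it lies in the ideal and the later rotation removing it does not. Its indicator is therefore a difference of two coordinates of the ideal, with a constant in place of a missing rotation. All other pairs have indicator $0$. This affine map at most doubles sup-norm distances, so the result for order ideals gives $\beta=2$.
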